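\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mms}[1]{u_{#1}^{\mathrm{MMS}}}

\title{Item Thresholds for MMS Allocations of Mixed Manna}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many indivisible goods and chores can be divided among $n$ agents with additive utilities before maximin share (MMS) allocations can fail to exist. Hsu proved existence for $m\le n+5$ items provided that $n\le3$, or some agent has a non-negative MMS guarantee, or all items are chores, and asked whether these conditions are needed. We prove that if some agent has a non-negative MMS guarantee, then an MMS allocation exists whenever $m\le n+\frac{10}{9}\log_2n-O(\log\log n)$. For all large $n$, existence can fail in this class with $m\le n+1.39\log_2n$. This is below the known threshold for goods, which is $n+(1+o(1))\log_\varphi n\approx n+1.44\log_2n$, where $\varphi$ is the golden ratio. With no condition on the agents, we determine the threshold asymptotically: it is $(1+o(1))\log_\varphi n$, without the additive term $n$. The best bounds in the literature for this quantity were $\log_2n-O(1)$ from below and $n+O(\log n)$ from above.
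\end{abstract}

\section{Introduction}

An estate can contain debts as well as assets, and all of them must be passed on to someone. A collection of items in which goods and chores appear together is called a \emph{mixed manna}. When the items are indivisible, a standard measure of what each of $n$ agents deserves is the maximin share (MMS) of Budish~\cite{Bud}. An agent's \emph{MMS guarantee} is the largest utility it can secure by splitting the items into $n$ bundles and keeping the worst one. An \emph{MMS allocation} meets all $n$ guarantees at once.

MMS allocations need not exist, even for goods and additive utilities~\cite{KPW}, but they do when the number $m$ of goods is small. The bound $m\le n+3$ of Bouveret and Lema\^itre~\cite{BL} was raised to $n+4$ by Kurokawa, Procaccia and Wang~\cite{KPW}, and to $n+5$ by Feige, Sapir and Tauber~\cite{FST}. Hsu extended the last bound to three kinds of mixed manna instances. In the statement, an agent is \emph{non-negative} if its MMS guarantee is at least zero, and it is a \emph{chores agent} if no item has positive utility to it.

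\begin{theorem}[Hsu \cite{Hsu}]\label{thm:hsu}
An instance with additive utilities and $m\le n+5$ admits an MMS allocation if $n\le3$, or some agent is non-negative, or all agents are chores agents.
\end{theorem}

For goods alone and for chores alone, the constant $5$ has since been replaced by $\Theta(\log n)$~\cite{Fei,EG}. Those existence proofs use monotonicity, which mixed manna lacks. This leaves two questions about Theorem~\ref{thm:hsu}. How far can $m$ grow when some agent is non-negative? And how far can it grow with no condition on the agents? We answer the first up to a constant factor in $m-n$, and the second up to a factor of $1+o(1)$.

\subsection{Our Contribution}

Utilities are additive throughout, and $\varphi=(1+\sqrt5)/2$. We call an agent \emph{full} if it can attain its MMS guarantee by a split with no empty bundle. Our first theorem concerns existence.

\begin{theorem}\label{thm:main}
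Let $I$ be an instance with $n$ agents and $m\ge1$ items, and let $c\ge1$ be an integer. Then $I$ admits an MMS allocation in each of the following cases.
\begin{enumerate}
\item $n\ge m^3\varphi^m$.
\item $m\le n+c$, $n\ge27c^5\,2^{0.9c}$, and $I$ contains only full agents.
\item $m\le n+c$, $n\ge27c^5\,2^{0.9c}$, and $I$ contains a non-negative agent.
\end{enumerate}
\end{theorem}

Our second theorem limits how far this can be pushed. An agent is \emph{positive} or \emph{negative} according to the sign of its MMS guarantee, and it is \emph{mixed} if its item utilities take both signs.

\begin{theorem}\label{thm:neg}
Fix $\varepsilon>0$. For every sufficiently large $n$, there are $n$-agent instances of both of the following kinds that admit no MMS allocation.
\begin{enumerate}
\item $m\le(1+\varepsilon)\log_\varphi n$, all agents are negative and mixed, and they agree on which items are goods and which are chores.
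\item $m\le n+1.39\log_2n$, and all agents are positive.
\end{enumerate}
\end{theorem}

Let $\mu(n)$ be the largest $m$ such that every $n$-agent instance with at most $m$ items admits an MMS allocation. Define $\mu^+(n)$ in the same way for instances that contain a non-negative agent. Solving the inequalities of Theorem~\ref{thm:main} for $m$ and $c$, and combining with Theorem~\ref{thm:neg}, gives the following.

\begin{corollary}\label{cor:main}
We have $\mu(n)=(1+o(1))\log_\varphi n$. For all sufficiently large $n$,
\[
n+\tfrac{10}{9}\log_2n-O(\log\log n)\;\le\;\mu^+(n)\;\le\;n+1.39\log_2n .
\]
\end{corollary}

Problem~1 of~\cite{Hsu} asks whether $\mu(n)\ge n+5$. Corollary~\ref{cor:main} shows that $\mu(n)$ is exponentially smaller, while a single non-negative agent lifts the threshold to $n+\Theta(\log n)$. Our results are aimed at large $n$. Theorem~\ref{thm:main}(3) first reaches $c=6$ at about $9\cdot10^6$ agents, so it does not replace Theorem~\ref{thm:hsu} for small $n$.

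\subsection{Related Work}

\textbf{Few goods or few chores.} Hummel~\cite{Hum} proved that $n+c$ goods, or $n+c$ chores, admit an MMS allocation once $n$ is large in terms of $c$. Feige~\cite{Fei} showed that the threshold is $n+\Theta(\log n)$ for monotone utilities, and Ezra and Garbuz~\cite{EG} gave additive counterexamples with $n+O(\log n)$ items. A recent preprint~\cite[Section~9.3]{EGMMS} finds the leading constant: the threshold for additive goods is $n+(1+o(1))\log_\varphi n$. Its counterexample is based on arrangements counted by Fibonacci numbers, as is ours in Section~\ref{sec:negative}. We claim neither the first appearance of $\varphi$ in this subject nor anything new for goods alone or chores alone. Since $\log_\varphi n>1.44\log_2n$, Theorem~\ref{thm:neg}(2) shows that the threshold for goods does not extend to mixed manna, even if all agents are positive.

\textbf{Non-monotone utilities.} For arbitrary set functions, Feige~\cite{Fei} determined the threshold to be $\log_2n\pm O(1)$. His counterexample is not additive, but his existence result gives $\mu(n)\ge\log_2n-O(1)$. To our knowledge, this and Hsu's $\mu^+(n)\ge n+5$ are the best lower bounds in the literature for large $n$, and the best upper bounds there are the ones inherited from goods.

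\textbf{Techniques.} We use Hsu's mimicking operation~\cite{Hsu} and adapt Hummel's reduction to at most $2c$ items~\cite{Hum}. Singling out bundles that many agents accept, and studying two-item bundles through matchings, both appear in~\cite{Fei}. Our counting by disjoint events is the method behind the set-pair inequalities of Bollob\'as~\cite{Bol} and Tuza~\cite{Tuz}. Our counterexamples add small personal corrections to large common weights, as in~\cite{KPW}. As in~\cite{EG}, they force the holders of two special items to be of the same type. The domino sequences of Section~\ref{sec:negative} follow a Sperner-type construction of K\"orner and Simonyi~\cite{KS}.

\subsection{Organization}

Section~\ref{sec:pre} fixes notation and proves our counting lemma. Sections~\ref{sec:exist} and~\ref{sec:nonexist} prove Theorems~\ref{thm:main} and~\ref{thm:neg}, respectively. Section~\ref{sec:disc} describes what remains open.

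\section{Preliminaries}\label{sec:pre}

We keep the terminology of~\cite{Hsu}. The two known facts that we need are recalled with their short proofs.

\subsection{The Model}

An \emph{instance} consists of agents $[n]=\{1,\dots,n\}$, items $\M=\{o_1,\dots,o_m\}$, and a real number $u_i(o)$ for every agent $i$ and item $o$. A \emph{bundle} is a set $S\subseteq\M$, and $u_i(S)=\sum_{o\in S}u_i(o)$. Every other function on items is extended to bundles in the same way. An \emph{allocation} is a partition $\pi=(\pi_1,\dots,\pi_n)$ of $\M$ into possibly empty bundles, where agent $i$ receives $\pi_i$.

\subsection{Maximin Share Allocations}

The \emph{MMS guarantee} of agent $i$ is
\[
\mms{i}=\max_\pi\,\min_{j\in[n]}u_i(\pi_j),
\]
where $\pi$ ranges over all allocations. A bundle $S$ \emph{satisfies} $i$ if $u_i(S)\ge\mms{i}$. An allocation $\pi$ is \emph{MMS} if $\pi_i$ satisfies $i$ for every $i$. It is \emph{MMS for $i$} if all its bundles satisfy $i$. Summing over the bundles of an allocation that is MMS for $i$ gives $u_i(\M)\ge n\,\mms{i}$.

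An instance has \emph{same-order preference} (SOP) if $u_i(o_1)\ge\dots\ge u_i(o_m)$ for every $i$. We call $o_p$ \emph{earlier} than $o_q$, and $o_q$ \emph{later} than $o_p$, if $p<q$. Sorting each agent's item utilities turns an instance $I$ into an SOP instance $I^{\mathrm{SOP}}$ with the same MMS guarantees.

\begin{proposition}[\cite{BL}]\label{prop:sop}
An MMS allocation for $I^{\mathrm{SOP}}$ yields one for $I$.
\end{proposition}
\begin{proof}
For $p=1,\dots,m$, let the holder of $o_p$ in $I^{\mathrm{SOP}}$ take its favourite remaining item of $I$. Only $p-1$ items are gone, so it gets an item at least as good as its $p$-th best.
\end{proof}

\subsection{Types of Agents}

The types of agents were defined in the introduction. In the present notation, $i$ is full if some allocation that is MMS for $i$ has no empty bundle. Every positive agent is full. When $m\ge n$, so is every chores agent, since it can move items out of larger bundles into empty ones. Passing to $I^{\mathrm{SOP}}$ changes no agent's type.

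\begin{proposition}[\cite{Hsu}]\label{prop:mimic}
Let $i$ be a positive agent of $I$, and let $I^{(i)}$ be obtained by giving the utility function $u_i$ to every agent that is not positive. An MMS allocation for $I^{(i)}$ yields one for $I$.
\end{proposition}
\begin{proof}
Hand the bundles of all altered agents to $i$. Each of these bundles has positive utility to $i$, and in $I$ the empty bundle satisfies every altered agent.
\end{proof}

\subsection{Drafts}

Fix a set $K$ of items and a set $P$ of agents. A \emph{draft} for an agent $i\in P$ is a partition of $K$ into nonempty bundles, each labelled by an agent of $P$ whom it satisfies, in which no agent other than $i$ labels more than one bundle. One may think of the bundles labelled $i$ as those for which $i$ has not yet found another taker. If $i$ labels at most one bundle, then the draft allocates $K$ to distinct agents and satisfies all of them.

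A draft for $i$ is \emph{minimal} if no draft for $i$ with the same multiset of bundle sizes has fewer bundles labelled $i$. The next lemma bounds $|P|$ when every agent is left with at least two bundles.

\begin{lemma}\label{lem:count}
Suppose that every $i\in P$ has a minimal draft with at most $k$ bundles in which two distinct bundles $A_i$ and $B_i$ are labelled $i$. Let $Z$ be a random subset of $K$, and let $\delta>0$ be such that
\begin{equation}\label{eq:prod}
\Pr[A_i\subseteq Z\subseteq A_i\cup B_i]\cdot\Pr[B_i\subseteq Z\subseteq A_i\cup B_i]\ge\delta^2
\end{equation}
for every $i\in P$. Then $|P|\le k|K|^2/(2\delta)$.
\end{lemma}
\begin{proof}
Join two agents of $P$ if one is a label in the draft of the other. Any $s$ agents span at most $(k-1)s$ edges, so every nonempty subgraph has a vertex of degree less than $2k$. Hence the graph has a proper colouring with $2k$ colours. Name the bundles so that $|A_i|\le|B_i|$. The pair $(|A_i|,|B_i|)$ then takes at most $|K|^2/4$ values. Grouping the agents by this pair and by colour gives at most $k|K|^2/2$ groups. We show that each group has at most $1/\delta$ members.

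Let $i\ne j$ be in the same group, so neither is a label in the draft of the other. Let $X\in\{A_j,B_j\}$. The bundle $X$ does not satisfy $i$, since otherwise relabelling it by $i$ would contradict the minimality of the draft for $j$.

We claim that $X\not\subseteq A_i\cup B_i$. Otherwise, put $Y=(A_i\cup B_i)\setminus X$. Then
\[
u_i(Y)=u_i(A_i)+u_i(B_i)-u_i(X)>\mms{i}.
\]
In the draft for $i$, replace $A_i$ and $B_i$ by $X$, labelled $j$, and $Y$, labelled $i$. The bundle sizes are unchanged because $|X|\in\{|A_i|,|B_i|\}$. This contradicts the minimality of the draft for $i$ and proves the claim.

By the claim, the events $A_i\subseteq Z\subseteq A_i\cup B_i$ are pairwise disjoint as $i$ ranges over a group, and so are the events $B_i\subseteq Z\subseteq A_i\cup B_i$. All their probabilities therefore add up to at most $2$. By \eqref{eq:prod} and the inequality of arithmetic and geometric means, each member of the group contributes at least $2\delta$ to this sum.
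\end{proof}

\section{Existence of MMS Allocations}\label{sec:exist}

We treat the three cases of Theorem~\ref{thm:main} in order. The first is a direct application of Lemma~\ref{lem:count}, the second takes most of the work, and the third follows from the second.

\subsection{$I$ contains $n\ge m^3\varphi^m$ agents}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Since $n>m$, every allocation has an empty bundle. So no agent is positive, and the empty bundle satisfies everyone.

Take $K=\M$ and $P=[n]$. Every agent $i$ has a draft, namely the nonempty bundles of an allocation that is MMS for $i$, all labelled $i$. Hence it has a minimal draft, which has at most $m$ bundles. If some agent labels at most one bundle of its minimal draft, we give each bundle of that draft to its label and obtain an MMS allocation.

Otherwise, choose for each $i$ two bundles $A_i,B_i$ labelled $i$, and put $s_i=|A_i\cup B_i|$. Let $Z$ contain each item independently with probability $\varphi^{-2}$. As $1-\varphi^{-2}=\varphi^{-1}$, the left side of \eqref{eq:prod} equals
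\[
\varphi^{-2s_i}\,\varphi^{-2(m-s_i)}=\varphi^{-2m}.
\]
Lemma~\ref{lem:count} gives $n\le m^3\varphi^m/2$, a contradiction.
\end{proof}

\subsection{$I$ contains only full agents}

The proof has three steps. We first find many agents who use the same singleton bundles, which leaves at most $2c$ items. We then show that the items they place in two-item bundles can be aligned with one common matching. Finally, we apply Lemma~\ref{lem:count} to a random set that is correlated along this matching.

\begin{proposition}\label{prop:core}
Let $I$ be an SOP instance with only full agents, where $m=n+c$, $c\ge1$ and $n\ge9c^3$. There are $k\in[c]$, a set $K$ of $k+c$ items, and a set $P_0$ of at least $n/(3c^2)$ agents with the following properties.
\begin{enumerate}
\item Every $i\in P_0$ can partition $K$ into $k$ bundles of size at least two that satisfy $i$.
\item If $K$ can be allocated to $k$ distinct agents of $P_0$ so that each is satisfied, then $I$ admits an MMS allocation.
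\end{enumerate}
\end{proposition}
\begin{proof}
Fix an agent $i$. Among the allocations that are MMS for $i$ and have no empty bundle, choose one that maximizes the sum of the indices of the items in singleton bundles. Let $k_i$ be the number of its non-singleton bundles, and let $K_i$ be their union. Since $m=n+c$, we have $1\le k_i\le c$ and $|K_i|=k_i+c$.

The singleton items have consecutive indices. Indeed, suppose that $p<q<r$, that $o_p$ and $o_r$ are singletons, and that $o_q\in K_i$. Exchange $o_p$ and $o_q$. Both affected bundles still satisfy $i$, because $u_i(o_p)\ge u_i(o_q)\ge u_i(o_r)\ge\mms{i}$. This increases the sum of indices, a contradiction.

Thus $K_i$ is determined by $k_i$ and the number of its items that precede the singletons. There are at most $c(2c+1)\le3c^2$ possibilities. Let $(k,K)$ be the most frequent value of $(k_i,K_i)$, and let $P_0$ be the set of agents with this value. Then $|P_0|\ge n/(3c^2)\ge3c$, and (1) holds.

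For (2), we must give the $n-k$ items outside $K$ to the $n-k$ remaining agents. Each of these items satisfies every agent of $P_0$. At most $2c$ of them have an index above $n-c$, and at least $2c$ agents of $P_0$ remain, so we give those items to distinct remaining agents of $P_0$. Every agent of $I$ has at least $n-c$ singletons in its chosen allocation, so by SOP it is satisfied by each of $o_1,\dots,o_{n-c}$. The other items can therefore go to the other agents, one each.
\end{proof}

Let $G$ be a graph whose vertices are items. We call $G$ \emph{monotone} if replacing one end of an edge by an earlier vertex, different from the other end, always gives an edge. A vertex set $S$ is \emph{matchable} if $G[S]$ has a perfect matching; the empty set is matchable. A matchable set is \emph{settled} if replacing one of its vertices by a later vertex outside it never gives a matchable set.

\begin{proposition}\label{prop:matching}
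Every monotone graph $G$ has a matching $F$ such that each settled set is a union of edges of $F$.
\end{proposition}
\begin{proof}
We use induction on the number of vertices. If $G$ has no edges, take $F=\emptyset$. Otherwise, let $y$ be the latest non-isolated vertex, and let $x$ be the latest neighbour of $y$. Let $S$ be settled, and fix a perfect matching of $G[S]$.

If $y\in S$ and $x\notin S$, then the partner of $y$ can be replaced by the later vertex $x$. If $x\in S$ and $y\notin S$, then the partner of $x$ can be replaced by the later vertex $y$. Since $S$ is settled, it contains both of $x,y$ or neither.

Suppose it contains both, with $x$ matched to $y'\ne y$ and $y$ matched to $x'$. Since $\{x',y\}$ is an edge and $y'$ is earlier than $y$, the pair $\{x',y'\}$ is an edge. So we can use $\{x,y\}$ and $\{x',y'\}$ instead.

In all cases, $S\setminus\{x,y\}$ is matchable in the monotone graph $G-x-y$. It is also settled there, since a replacement that keeps it matchable would keep $S$ matchable. We obtain $F$ by adding $\{x,y\}$ to the matching that the induction hypothesis provides for $G-x-y$.
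\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
The agents are full, so $m\ge n$. If $m=n$, every single item satisfies every agent, and we are done. Otherwise, by decreasing $c$, we may assume $m=n+c$. By Proposition~\ref{prop:sop}, we may assume SOP. Suppose that $I$ admits no MMS allocation, and take $k$, $K$ and $P_0$ from Proposition~\ref{prop:core}.

Starting from $P=P_0$, repeat the following step as long as possible: if some two-item subset of $K$ satisfies at least one and at most $k$ agents of $P$, delete those agents from $P$. Each subset causes at most one step, so
\begin{equation}\label{eq:prune}
|P|\ge|P_0|-k\binom{2c}{2}\ge|P_0|-2c^3.
\end{equation}
Let $G$ be the graph on $K$ whose edges are the two-item sets that satisfy some agent of $P$. Every edge satisfies at least $k+1$ agents of $P$, and $G$ is monotone by SOP. Let $F$ be the matching of Proposition~\ref{prop:matching}.

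\emph{Choosing the drafts.} For $i\in P$, consider the drafts for $i$ that have exactly $k$ bundles, all of size at least two. One exists by Proposition~\ref{prop:core}(1). Choose one with the fewest bundles labelled $i$. Subject to this, maximize the sum of the indices in $S_i$, the union of its two-item bundles. This draft is minimal. By Proposition~\ref{prop:core}(2), it has at least two bundles labelled $i$, and we call two of them $A_i$ and $B_i$. No two-item bundle is labelled $i$, since it could be relabelled by an agent that is not yet a label. So $K$ is the disjoint union of $A_i$, $B_i$, $S_i$ and a set $D_i$ made up of bundles of size at least three.

The set $S_i$ is matchable in $G$, and we claim that it is settled. Suppose that replacing $o\in S_i$ by a later item $o'\in K\setminus S_i$ gives a matchable set $S'$. Put $o$ in the place of $o'$ in its bundle, which still satisfies its label by SOP. Split $S'$ into edges of $G$, and label these one at a time by agents other than $i$ that are not in use. This is possible because at most $k$ agents are excluded at each step. The new draft has the same number of bundles labelled $i$ and a larger sum of indices, a contradiction. Hence $S_i$ is a union of edges of $F$.

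Counting bundles gives $k\le2+|S_i|/2+|D_i|/3$. Since $|K|=k+c$, it follows that
\begin{equation}\label{eq:weight}
|A_i|+|B_i|+\tfrac12|S_i|+\tfrac23|D_i|\le c+2 .
\end{equation}
Define the \emph{weight} of an item, with respect to $i$, to be its coefficient on the left side of \eqref{eq:weight}.

\emph{Choosing the random set.} Partition $K$ into \emph{cells}: the edges of $F$, and the single items that $F$ does not cover. We choose $Z$ independently on different cells. From an edge, $Z$ takes neither item with probability $0.536$, each item alone with probability $0.176$, and both with probability $0.112$. It takes an uncovered item with probability $0.288$. Thus every item lies in $Z$ with probability $0.288$.

Fix $i\in P$ and put $z=2^{-0.9}$, so $z^2<0.2872$. The left side of \eqref{eq:prod} is a product with one factor per cell. A cell of total weight $w$ has a factor of at least $z^{2w}$, as the following complete list of cases shows.
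\begin{center}
\begin{tabular}{llll}
\toprule
Cell & Location of its items & Factor & $z^{2w}$\\
\midrule
item & in $A_i\cup B_i$ & $0.288$ & $z^2<0.2872$\\
item & in $D_i$ & $0.712^2>0.5$ & $z^{4/3}<0.5$\\
edge & both in $S_i$ & $0.536^2>0.2872$ & $z^2<0.2872$\\
edge & both in $D_i$ & $0.536^2>0.2872$ & $z^{8/3}<0.2872$\\
edge & one in $A_i\cup B_i$, one in $D_i$ & $0.176\cdot0.712>0.125$ & $z^{10/3}=0.125$\\
edge & one in $A_i$, one in $B_i$ & $0.288^2$ & $z^4<0.2872^2$\\
edge & both in $A_i$, or both in $B_i$ & $0.112$ & $z^4<0.083$\\
\bottomrule
\end{tabular}
\end{center}
By \eqref{eq:weight}, inequality \eqref{eq:prod} holds with $\delta=z^{c+2}$. As $k\le c$ and $|K|\le2c$, Lemma~\ref{lem:count} gives
\[
|P|\le2c^3\,2^{0.9(c+2)}<7c^3\,2^{0.9c}.
\]
With \eqref{eq:prune}, this yields $n\le3c^2|P_0|<27c^5\,2^{0.9c}$, a contradiction.
\end{proof}

\subsection{$I$ contains a non-negative agent}

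The passage from positive agents to one non-negative agent is the same as in~\cite{Hsu}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
If no agent is positive, then some agent $i$ has $\mms{i}=0$, so $u_i(\M)\ge0$. Giving all items to $i$ satisfies everyone. If some agent $i$ is positive, then all agents of $I^{(i)}$ are positive and hence full. Theorem~\ref{thm:main}(2) applies to $I^{(i)}$, and Proposition~\ref{prop:mimic} completes the proof.
\end{proof}

\section{Non-existence of MMS Allocations}\label{sec:nonexist}

Both counterexamples have two special items $\alpha$ and $\beta$. We arrange that an MMS allocation must give them to different agents, and then show that their holders must coincide. The first subsection builds the utility functions, after which both arguments are purely combinatorial.

\subsection{The Utility Functions}

Let $H\subseteq\M$ be a set of items called \emph{anchors}, two of which are $\alpha$ and $\beta$. Let $\omega:\M\to\Z^d$ and $W\in\Z^d$. A bundle $S$ is \emph{regular} if $\omega(S)=W$ and $S$ contains at most one anchor.

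\begin{lemma}\label{lem:realize}
Suppose that for each $i\in[n]$ we have disjoint sets $A_i,B_i\subseteq\M\setminus H$ and an allocation into $n$ regular bundles, two of which are $A_i\cup\{\alpha\}$ and $B_i\cup\{\beta\}$. Then there are additive utility functions with the following properties.
\begin{enumerate}
\item In any MMS allocation, all bundles are regular. Moreover, for some $i\ne j$, agent $i$ receives $A_i\cup\{\alpha\}$ and agent $j$ receives $Y\cup\{\beta\}$ with $Y\subseteq A_j\cup B_j$.
\item If $W\ne0$, then all agents are positive.
\item If $W=0$ and $\omega(o)\ne0$ for every item $o$, then all agents are negative and mixed, and they agree on the sign of every item.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a linear map $\ell:\Z^d\to\Z$ that vanishes on none of the finitely many nonzero vectors of the form $\omega(S)-W$ with $S\subseteq\M$. If $W\ne0$, the case $S=\emptyset$ gives $\ell(W)\ne0$, and we choose the sign of $\ell$ so that $\ell(W)\ge1$. Define
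\[
r_i(o)=\begin{cases}
1&\text{if }o\in A_i,\\
-1&\text{if }o\in B_i,\\
-m&\text{if }o\notin A_i\cup B_i\cup H,\\
-|A_i|&\text{if }o=\alpha,\\
|B_i|&\text{if }o=\beta,\\
m^2&\text{if }o\in H\setminus\{\alpha,\beta\}.
\end{cases}
\]
Put $L=m^3+1$, so that $|r_i(S)|<L$ for every bundle $S$, and let
\[
u_i(S)=2L\,\ell(\omega(S))-L\,|S\cap H|+r_i(S),\qquad \theta=2L\,\ell(W)-L .
\]
In the allocation given for $i$, a bundle with an anchor has $r_i\ge0$, and a bundle without one has $r_i>-L$. Hence $\mms{i}\ge\theta$. If $W\ne0$, then $\theta>0$, which proves (2).

For (1), let $\pi$ be an MMS allocation. A bundle $S$ with $\ell(\omega(S))\le\ell(W)-1$ has utility less than $\theta$ to every agent. So $\ell(\omega(\pi_i))\ge\ell(W)$ for every $i$. Since $\omega(\M)=nW$, equality holds for every $i$, and so $\omega(\pi_i)=W$ by the choice of $\ell$. The inequality $u_i(\pi_i)\ge\theta$ now reads
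\[
r_i(\pi_i)\ge L\,(|\pi_i\cap H|-1).
\]
Thus $\pi_i$ has at most one anchor, and $r_i(\pi_i)\ge0$ if it has one. In particular, the holder $i$ of $\alpha$ differs from the holder $j$ of $\beta$. The only set of non-anchors with $r_i\ge|A_i|$ is $A_i$, so $\pi_i=A_i\cup\{\alpha\}$. If $\pi_j$ contained a non-anchor outside $A_j\cup B_j$, we would have $r_j(\pi_j)\le|A_j|+|B_j|-m<0$. This proves (1).

For (3), we have $u_i(\M)\le-2L+r_i(\M)<0$, so $i$ is negative. For each item $o$, the integer $\ell(\omega(o))$ is nonzero and therefore determines the sign of $u_i(o)$. These integers add up to zero, so both signs occur.
\end{proof}

\subsection{$I$ contains only negative mixed agents}\label{sec:negative}

Here we take $W=0$. The empty bundle is then regular, so agents can be added without adding items.

\begin{proof}[Proof of Theorem~\ref{thm:neg}(1)]
Let $g$ be a large integer. The number of subsets of $[g-1]$ with no two consecutive elements is a Fibonacci number and is at least $\varphi^{g-1}$. So for some $a$, the number $q$ of such subsets of size $a$ is at least $\varphi^{g-1}/g$. Call these $q$ sets \emph{patterns}. Fix $g$ so large that $q\ge2$, and hence $a\ge1$, and that
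\begin{equation}\label{eq:g}
\frac{g+2}{\log_\varphi q}<1+\varepsilon .
\end{equation}
A pattern $D$ describes $a$ disjoint \emph{dominoes} $\{p,p+1\}$, $p\in D$. Let $C(D)$ be the set of the $g-2a$ elements of $[g]$ that they do not cover.

Let $T$ be the least positive multiple of $q$ with $q^T/(T+1)^q\ge n$. Then $T=(1+o(1))\log_qn$. A \emph{word} is a sequence $\sigma=(\sigma_1,\dots,\sigma_T)$ of patterns in which every pattern occurs $T/q$ times. The number of words is the largest of at most $(T+1)^q$ multinomial coefficients whose sum is $q^T$. So we can assign distinct words to the $n$ agents.

\emph{The items.} There is an item $x_{t,p}$ for each $t\in[T]$ and $p\in[g]$. There are $T$ items called \emph{selectors}, $T/q$ for each pattern. The anchors are $\alpha,\beta,\gamma_1,\dots,\gamma_T$. Thus $m=(g+2)T+2$, which by \eqref{eq:g} is at most $(1+\varepsilon)\log_\varphi n$ for large $n$. For a word $\sigma$, let
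\[
A_\sigma=\{x_{t,p}:t\in[T],\ p\in\sigma_t\},\qquad B_\sigma=\{x_{t,p+1}:t\in[T],\ p\in\sigma_t\}.
\]
We claim that for any words $\sigma$ and $\rho$,
\begin{equation}\label{eq:domino}
A_\sigma\subseteq A_\rho\cup B_\rho\ \text{ or }\ B_\sigma\subseteq A_\rho\cup B_\rho\quad\Longrightarrow\quad\sigma=\rho .
\end{equation}
Suppose $A_\sigma\subseteq A_\rho\cup B_\rho$. For each $t$, the $a$ dominoes of $\rho_t$ cover $\sigma_t$. Each contains at most one of its $a$ elements, and hence exactly one. So the sum of the elements of $\sigma_t$ is at least that of $\rho_t$, with equality only if $\sigma_t=\rho_t$. The totals over $t$ agree because $\sigma$ is a rearrangement of $\rho$. Hence $\sigma=\rho$. If $B_\sigma\subseteq A_\rho\cup B_\rho$, the same argument applies to the right ends of the dominoes, with the inequality reversed.

\emph{The vectors.} Let $e_0,e_1,\dots,e_g,f_1,\dots,f_T$ be the unit vectors of $\Z^{g+T+1}$. Put $W=0$ and
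\[
\omega(x_{t,p})=f_t+e_p,\qquad\omega(\gamma_t)=-e_0-(g-2a)f_t,\qquad\omega(s)=e_0-\sum_{p\in C(D)}e_p
\]
for each selector $s$ of pattern $D$. Put $\omega(\alpha)=-\omega(A_\sigma)$ and $\omega(\beta)=-\omega(B_\sigma)$. These two vectors do not depend on $\sigma$, since all patterns have size $a$ and all words are rearrangements of each other. No item has vector zero.

For a word $\sigma$, take the bundles $A_\sigma\cup\{\alpha\}$ and $B_\sigma\cup\{\beta\}$. For each $t$, take the bundle consisting of $\gamma_t$, a selector of pattern $\sigma_t$, and the items $x_{t,p}$ with $p\in C(\sigma_t)$, using each selector once. For large $n$, adding $n-T-2$ empty bundles gives an allocation into regular bundles. Lemma~\ref{lem:realize} now provides an instance whose agents are as required.

\emph{No MMS allocation exists.} Suppose that there is one. Its bundles are regular. The coordinates $e_0,f_1,\dots,f_T$ show that a regular bundle without an anchor is empty. Consider the bundle of $\gamma_t$, which has no other anchor. By coordinate $e_0$, it contains exactly one selector, say of pattern $\rho_t$. By coordinate $f_{t'}$, it contains no $x_{t',p}$ with $t'\ne t$. By coordinate $e_p$, it contains $x_{t,p}$ exactly when $p\in C(\rho_t)$. These $T$ bundles use all the selectors, so $\rho=(\rho_1,\dots,\rho_T)$ is a word. The non-anchors in the bundles of $\alpha$ and $\beta$ therefore form exactly the set $A_\rho\cup B_\rho$.

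Let $\sigma\ne\tau$ be the words of the holders of $\alpha$ and $\beta$. By Lemma~\ref{lem:realize}(1), their bundles are $A_\sigma\cup\{\alpha\}$ and $Y\cup\{\beta\}$ with $Y\subseteq A_\tau\cup B_\tau$. Since $A_\sigma\subseteq A_\rho\cup B_\rho$, \eqref{eq:domino} gives $\rho=\sigma$, and so $Y=B_\sigma$. A second use of \eqref{eq:domino} gives $\sigma=\tau$, a contradiction.
\end{proof}

\subsection{$I$ contains only positive agents}

Positive agents all need items, so the quantity to keep small is now $m-n$. We do this by using many bundles of size two or three. A \emph{block} consists of six items $x_1,x_2,x_3,y_1,y_2,y_3$. Its \emph{pieces} are the three pairs $\{x_h,y_h\}$ and the triple $\{x_1,x_2,x_3\}$. A \emph{packing} is a set of pairwise disjoint pieces, so it is either a set of pairs or the triple alone.

We define nine \emph{states}. A state $s$ has a \emph{rank}, two disjoint subsets $A(s)$ and $B(s)$ of the block, and a packing $Q(s)$ that covers exactly the rest of the block.
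\begin{itemize}
\item Every set $s\subseteq\{1,2,3\}$ is a state of rank $2|s|$. For the smallest $h\in s$, put $y_h$ in $A(s)$ and $x_h$ in $B(s)$. For every other $h\in s$, put $x_h$ in $A(s)$ and $y_h$ in $B(s)$. The packing $Q(s)$ consists of the pairs $\{x_h,y_h\}$ with $h\notin s$.
\item The state $*$ has rank $1$, with $A(*)=\{y_1,y_2\}$ and $B(*)=\{y_3\}$. The packing $Q(*)$ consists of the triple.
\end{itemize}

\begin{proposition}\label{prop:block}
Let $s$ be a state, and let $Q$ be a packing whose pieces avoid $A(s)$. Then $|Q|\le|Q(s)|$. Suppose that equality holds, and let $Y$ be the set of items of the block that lie neither in $A(s)$ nor in a piece of $Q$. Then every state $s'\ne s$ with $Y\subseteq A(s')\cup B(s')$ has greater rank than $s$.
\end{proposition}
\begin{proof}
First let $s\subseteq\{1,2,3\}$. The pairs that avoid $A(s)$ are those of $Q(s)$. The triple avoids $A(s)$ only if $|s|\le1$, in which case $|Q(s)|\ge2$. So $Q(s)$ is the unique largest packing that avoids $A(s)$, and equality forces $Y=B(s)$. If $s=\emptyset$, all other states have greater rank. Otherwise, $Y$ contains an item $x_h$, so $s'\ne*$. Also, $Y$ meets $\{x_h,y_h\}$ for every $h\in s$, so $s'$ is a proper superset of $s$.

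Now let $s=*$. Only the triple and $\{x_3,y_3\}$ avoid $A(*)$, and they intersect, so $|Q|\le1$. With equality, $Y$ is $\{y_3\}$ or $\{x_1,x_2\}$. Hence $s'\ne\emptyset$, and $s'$ has rank at least $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}(2)]
Let the \emph{cost} of a state $s$ be $6-|Q(s)|$. The numbers of states of cost $3,4,5,6$ are $1,3,4,1$, respectively. Let $N(c)$ be the number of finite sequences of states with total cost $c$. Then $N(c)\ge1$ for $3\le c\le8$, and for $c\ge9$,
\[
N(c)=N(c-3)+3N(c-4)+4N(c-5)+N(c-6).
\]
For $b=1.65$ we have $b^3+3b^2+4b+1>20.2>b^6$. By induction, $N(c)\ge b^{c-8}$ for all $c\ge3$.

\emph{The vectors.} Write $x_{t,h}$ and $y_{t,h}$ for the items of the $t$-th block, where $t\ge1$. Let $v_1=(1,0)$, $v_2=(0,1)$ and $v_3=(-1,-1)$. In $\Z^3$, put
\[
\omega(x_{t,h})=(1,\,tv_h),\qquad\omega(y_{t,h})=(2,\,-tv_h),\qquad W=(3,0,0).
\]
Every piece has vector $W$. Conversely, consider any set of block items with vector $W$. By the first coordinate, it consists of one $x$-item and one $y$-item, or of three $x$-items. In the first case it is a piece because the vectors $tv_h$ are distinct. In the second case it is a piece because $\lambda_1v_1+\lambda_2v_2+\lambda_3v_3=0$ only when $\lambda_1=\lambda_2=\lambda_3$.

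For a sequence $\sigma=(\sigma_1,\dots,\sigma_T)$ of states, let $A_\sigma$ be the union over $t$ of the copy of $A(\sigma_t)$ in block $t$. Define $B_\sigma$ in the same way.

\emph{The instance.} Let $c=\lfloor1.39\log_2n\rfloor$. Group the sequences of total cost $c$ by their length, their total rank, and the vector $\omega(A_\sigma)$. These are described by five integers of absolute value $O(c^2)$, so the number of groups is polynomial in $c$. Since $1.39\log_2b>1.004$, we have $N(c)=\Omega(n^{1.004})$. So for large $n$, some group has at least $n$ members. Assign distinct members of this group to the agents, and let $T$ be their common length. Each of them satisfies
\[
\sum_{t=1}^T|Q(\sigma_t)|=k,\qquad\text{where }k=6T-c=O(\log n).
\]
Consequently, $\omega(B_\sigma)=(3T-k)W-\omega(A_\sigma)$ is also constant on the group.

The items are the $T$ blocks, $n-k-2$ \emph{fillers} with vector $W$, and two anchors with $\omega(\alpha)=W-\omega(A_\sigma)$ and $\omega(\beta)=W-\omega(B_\sigma)$. Thus $m=6T+n-k=n+c$. For each agent's sequence $\sigma$, the bundles $A_\sigma\cup\{\alpha\}$ and $B_\sigma\cup\{\beta\}$, the $k$ pieces of the packings $Q(\sigma_t)$, and the fillers as singletons form an allocation into regular bundles. Lemma~\ref{lem:realize} provides an instance in which all agents are positive.

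\emph{No MMS allocation exists.} Suppose that there is one. By Lemma~\ref{lem:realize}(1), there are sequences $\sigma\ne\tau$ in the group such that two of its bundles are $A_\sigma\cup\{\alpha\}$ and $Y\cup\{\beta\}$, with $Y\subseteq A_\tau\cup B_\tau$. Neither contains a filler. Each of the other $n-2$ bundles is regular and has no anchor, so it is a single filler or a piece. Exactly $k$ of them are therefore pieces.

The pieces in block $t$ form a packing $Q_t$ that avoids $A(\sigma_t)$. By Proposition~\ref{prop:block}, $|Q_t|\le|Q(\sigma_t)|$. Both sides sum to $k$ over $t$, so equality holds in every block. The items of block $t$ outside $A(\sigma_t)$ and the pieces of $Q_t$ lie in $Y$, and hence in $A(\tau_t)\cup B(\tau_t)$. By Proposition~\ref{prop:block} again, $\tau_t$ has greater rank than $\sigma_t$ whenever the two differ. But $\sigma\ne\tau$ have the same total rank, a contradiction.
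\end{proof}

\section{Discussion}\label{sec:disc}

Hsu observed that empty bundles obstruct the reduction rules behind Theorem~\ref{thm:hsu}. Our results show that they also obstruct existence. If all agents are full, the threshold is $n+\Theta(\log n)$, and without this assumption it is $(1+o(1))\log_\varphi n$.

For instances with a non-negative agent, we have not determined the leading constant of the logarithmic term.

\begin{problem}
Does $(\mu^+(n)-n)/\log_2n$ converge? If so, where in the interval $[10/9,\,1.39]$ is its limit?
\end{problem}

The answer appears to depend on how bundles of sizes two and three can overlap. Without the state $*$, the recurrence in our last proof has growth rate exactly $\varphi$, so the whole gain over goods comes from one triple per block. The existence proof, in contrast, exploits the structure of two-item bundles but uses only the sizes of larger ones. A structural result for triples comparable to Proposition~\ref{prop:matching} could narrow the gap.

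\end{document}
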